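# When Does the Subgradient-Like Algorithm for Vector Convex Inequalities Need Bounded Subgradients?

Claude

*Autonomous unpublished manuscript*

**Abstract** Bello Cruz and Lucambio Pérez proved that their variant of Robinson's subgradient algorithm converges strongly to the nearest solution of a vector convex inequality in a Hilbert space, provided that the subdifferential is bounded on bounded sets. We study the same algorithm without this hypothesis, for solvable inequalities given by a continuous convex function with values in $\mathbb{R}^m$. Strong convergence persists if there is a Slater point, if the solution set has nonempty interior, or if the ordering cone has dimension at most one. In contrast, for every closed, convex, and pointed cone of dimension at least two and every infinite-dimensional Hilbert space, we construct a $C^\infty$ convex function for which the iterates converge weakly to a point that is not a solution. We also show that an adaptive tolerance in the linearized inequality gives strong convergence for all ordering cones, with neither a boundedness nor an interiority assumption.

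**Keywords** Projection methods · Slater condition · Strong convergence · Unbounded subgradients · Vector convex functions

## 1 Introduction

We consider the problem of finding a point $x$ in a closed and convex subset of a Hilbert space such that $-F(x)\in K$. Here $K\subset\mathbb{R}^m$ is a closed, convex, and pointed cone, and $F$ is continuous and convex with respect to $K$. Bello Cruz and Lucambio Pérez [1] solve this problem by combining Robinson's linearization of the inequality [2] with a projection step of Haugazeau type; see [3–5]. Their method, called Algorithm A, converges strongly to the solution nearest to the starting point.

One purpose of [1] was to avoid a hypothesis that Robinson had suggested for Hilbert spaces, namely that the solution set has nonempty interior. The analysis in [1] assumes instead that $\partial F$ is bounded on bounded sets. Bounds on the subgradients are customary for methods of this kind, even in the presence of a Slater point; see [6–9]. They are a real restriction, since every infinite-dimensional Hilbert space carries continuous convex functions that are unbounded on a ball; see [10]. We ask what Algorithm A does without this assumption.

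The answer depends on the cone, and it brings back Robinson's hypothesis. For solvable problems, we prove the following.

- Algorithm A converges strongly to the nearest solution under an interiority condition, which holds if the solution set has nonempty interior or if there is a Slater point.
- If $\dim K\le1$, no such condition is needed.
- If $\dim K\ge2$ and the space is infinite-dimensional, Algorithm A can converge weakly to a point that is not a solution. This happens for a $C^\infty$ function, and also for a problem with a unique solution and a global error bound.
- If the linearized inequality is relaxed by a fixed fraction of the smallest residual found so far, strong convergence holds for every cone, with no interiority condition.

These results also bear on the comparison with scalarization made in [1]. For two continuous convex inequalities $f_1\le0$, $f_2\le0$ with a common solution, Algorithm A always succeeds on $\max\{f_1,f_2\}$. It can fail on the vector $(f_1,f_2)$, although the vector linearization at a given point cuts off at least as much.

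The closest earlier result that we know is due to Bauschke, Chen, and Wang [11]. They obtain strong convergence without the usual demiclosedness condition, and apply it to subgradient projectors. Their method keeps all previous cuts, so its iterates are projections onto nested sets and converge in norm for that reason. Algorithm A keeps only the current linearization and one halfspace, and our main task is to show that its iterates have a strong cluster point. A Fejér monotone sequence has finite length when its target set contains a ball; see [12, 13]. We adapt the one-step estimate behind this fact. Since Algorithm A need not be Fejér monotone, we complete the proof by a minimization argument on the set of weak cluster points.

The counterexample uses two known devices: slowly turning sequences that converge only weakly, as in [14, 15], and convex functions built on a weakly null sequence, as in [10]. The tolerance is analogous to the forcing term of inexact Newton methods [16].

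## 2 Preliminary

Throughout, $\mathcal H$ is a real Hilbert space, $B[x,\eta]$ is the closed ball with center $x$ and radius $\eta$, and $\rightharpoonup$ denotes weak convergence. The projection $P_D$ onto a nonempty, closed, and convex set $D$ satisfies

$$\langle x-P_D(x),\,y-P_D(x)\rangle\le0\qquad\text{for all }x\in\mathcal H,\ y\in D. \tag{1}$$

The cone $K\subset\mathbb{R}^m$ is closed, convex, and pointed. We write $v\preceq v'$ if $v'-v\in K$. The dual cone is $K^*$, the relative interior is $\operatorname{ri}K$, and $\dim K$ is the dimension of $\operatorname{span}K$. Since $K$ is pointed, $K^*$ contains a basis of $\mathbb{R}^m$.

A function $F:\mathcal H\to\mathbb{R}^m$ is convex if $\langle w,F\rangle$ is convex for every $w\in K^*$. Its subdifferential $\partial F(x)$ consists of the continuous linear operators $U:\mathcal H\to\mathbb{R}^m$ such that $F(x)+U(y-x)\preceq F(y)$ for all $y$.

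We fix a continuous convex function $F$ and a closed and convex set $C\subset\mathcal H$. Continuity is equivalent to the lower semicontinuity of the functions $\langle w,F\rangle$, $w\in K^*$, which is assumed in [1]. The problem is to

$$\text{find }x\in C\text{ such that }F(x)\preceq0. \tag{2}$$

Its solution set $S^*$ is closed and convex, and we always assume that it is nonempty. The residual

$$\varphi(x):=\operatorname{dist}(F(x),-K)=\max\{\langle w,F(x)\rangle: w\in K^*,\ \|w\|\le1\}$$

is continuous and convex, hence weakly lower semicontinuous.

The following facts are known; see [17] for the existence of subgradients. We include the short proof.

**Proposition 2.1** *The sets $\partial F(x)$ are nonempty, and $\partial F$ is bounded on a neighborhood of each point.*

*Proof* If $U\in\partial F(x)$ and $w\in K^*$, then $U^*w\in\partial\langle w,F\rangle(x)$. Continuous scalar convex functions are locally Lipschitz. Letting $w$ run over a basis contained in $K^*$, we see that $F$ is locally Lipschitz and that $\partial F$ is locally bounded.

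Let $L$ be a Lipschitz constant of $F$ near $x$, and let $Y$ be a finite-dimensional subspace. The restriction of $F$ to $x+Y$ is differentiable almost everywhere, and its derivatives are subgradients of this restriction. Taking a limit of them, we get a subgradient $U_Y$ of the restriction at $x$ with $\|U_Y\|\le L$. Any weak cluster point of the bounded net $\{U_YP_Y\}$, indexed by inclusion, belongs to $\partial F(x)$. □

A cone with empty interior imposes affine equations. Indeed, if $w\perp K$, then $\pm w\in K^*$, so $\langle w,F\rangle$ is affine and coincides with each of its linearizations. Hence

$$M:=\{x\in\mathcal H:F(x)\in\operatorname{span}K\}$$

is a closed affine subspace containing $S^*$. Let $E\subset M$ be the closed affine hull of $C\cap M$, and put $B_E[z,\eta]:=B[z,\eta]\cap E$. If $C=\mathcal H$ and $K$ has nonempty interior, then $E=\mathcal H$. Our interiority condition is the following.

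**(I)** *There exist $z\in S^*$ and $\eta>0$ such that $F(y)\preceq0$ for all $y\in B_E[z,\eta]$.*

Condition (I) holds if $S^*$ has nonempty interior. By continuity, it also holds under Slater's condition, that is, if $-F(z)\in\operatorname{ri}K$ for some $z\in C$.

The next lemma turns weak convergence into an exact inequality in the order of $K$. It relies on the finite dimension of the range.

**Lemma 2.1** *Let $z\in E$, $\eta>0$, and $v\in\mathbb{R}^m$ be such that $F\preceq v$ on $B_E[z,\eta]$. If $\{p^j\}\subset E$, $p^j\rightharpoonup p$, and $\tau\in(0,1)$, then*

$$F\bigl((1-\tau)p+\tau z\bigr)\preceq(1-\tau)F(p^j)+\tau v\qquad\text{for all large }j.$$

*Proof* Put $p_\tau:=(1-\tau)p+\tau z$ and take $V\in\partial F(p_\tau)$. Let $E_0:=E-E$, and let $Y$ be the orthogonal complement of $E_0\cap\ker V$ in $E_0$. Then $\dim Y\le m$, so $u^j:=P_Y(p^j-p)$ converges strongly to zero. Moreover, $Vu^j=V(p^j-p)$.

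For large $j$, the point $z^j:=z-\frac{1-\tau}{\tau}u^j$ belongs to $B_E[z,\eta]$, and

$$(1-\tau)V(p^j-p_\tau)+\tau V(z^j-p_\tau)=0.$$

Adding the subgradient inequalities for $V$ at $p^j$ and $z^j$, with weights $1-\tau$ and $\tau$, we obtain

$$F(p_\tau)\preceq(1-\tau)F(p^j)+\tau F(z^j)\preceq(1-\tau)F(p^j)+\tau v.\qquad\square$$

## 3 The Subgradient-Like Algorithm with a Tolerance

Fix $\theta\in[0,1)$ and $e\in\operatorname{ri}K$ with $\|e\|\le1$.

**Algorithm A($\theta$)**

*Initialization step.* Choose $x^0\in C$.

*Iterative step.* Given $x^k$, choose any $U^k\in\partial F(x^k)$ and set

$$F_k(x):=F(x^k)+U^k(x-x^k),\qquad \varepsilon_k:=\theta\min_{0\le j\le k}\varphi(x^j),$$

$$H_k:=\{x\in\mathcal H:F_k(x)\preceq\varepsilon_ke\},\qquad W_k:=\{x\in\mathcal H:\langle x-x^k,x^0-x^k\rangle\le0\}.$$

The next iterate is

$$x^{k+1}:=P_{C\cap W_k\cap H_k}(x^0). \tag{3}$$

The algorithm stops when $x^{k+1}=x^k$.

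Algorithm A(0) is exactly Algorithm A of [1]. A positive $\theta$ changes only the right-hand side of the linearized inequality. Observe that $H_k\subset M$ for all $k$, and that $F(x)\preceq\varepsilon e$ with $\varepsilon\ge0$ implies $\varphi(x)\le\varepsilon$.

## 4 Convergence Analysis

After a translation, we may assume in the proofs that $x^0=0$. We write

$$x^*:=P_{S^*}(x^0),\qquad r_k:=\|x^k\|,\qquad s^k:=x^{k+1}-x^k,\qquad w_k(y):=\langle x^k,x^k-y\rangle.$$

Thus $w_k$ is affine and $W_k=\{y:w_k(y)\le0\}$. The first lemma is standard; compare [1, Sect. 4].

**Lemma 4.1** *The algorithm is well defined, $S^*\subset C\cap W_k\cap H_k\subset W_{k+1}$, and*

$$\|s^k\|^2\le r_{k+1}^2-r_k^2,\qquad \|x^k-x^*\|^2\le\|x^*\|^2-r_k^2. \tag{4}$$

*It stops at step $k$ if and only if $x^k\in S^*$, and then $x^k=x^*$.*

*Proof* Since $F_k\preceq F$, we have $S^*\subset C\cap H_k$. If $S^*\subset W_k$, as is the case for $k=0$, then $x^{k+1}$ exists, and (1) gives $C\cap W_k\cap H_k\subset W_{k+1}$. The inclusions follow by induction. Every $y\in W_k$ satisfies $\|y-x^k\|^2\le\|y\|^2-r_k^2$, which gives (4).

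If $x^{k+1}=x^k$, then $F(x^k)\preceq\varepsilon_ke$. Hence $\varphi(x^k)\le\theta\varphi(x^k)$, and $x^k\in S^*$. Conversely, $x^k$ is the point of least norm in $W_k$. If it belongs to $S^*$, it therefore equals both $x^{k+1}$ and $x^*$. □

Until Theorem 4.1, we assume that the sequence is infinite. By (4), $r_k$ increases to a limit $r\in(0,\|x^*\|]$, and $s^k\to0$. The points $x^k$ with $k\ge1$, and all weak cluster points, belong to $C\cap M\subset E$. We put $\bar\varepsilon:=\lim_k\varepsilon_k$.

**Lemma 4.2** *If $\{x^k\}$ has a weak cluster point in $S^*$, or has any strong cluster point, then it converges strongly to $x^*$.*

*Proof* If $p\in S^*$ is a weak cluster point, then $\|x^*\|\le\|p\|\le r$, and (4) gives $x^k\to x^*$.

Suppose that $x^{k_j}\to p$ strongly. By Proposition 2.1, $\{U^{k_j}\}$ is bounded. Taking limits in $F(x^{k_j})+U^{k_j}s^{k_j}\preceq\varepsilon_{k_j}e$, we get $F(p)\preceq\bar\varepsilon e$. Therefore $\varphi(p)\le\bar\varepsilon\le\theta\varphi(p)$. Hence $p\in S^*$, and the first case applies. □

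The following estimate shows that a point of $C\cap W_k$ lying well inside $H_k$ enters $W_{k+1}$ by an amount proportional to the length of the step.

**Lemma 4.3** *Let $k\ge1$, $y\in C\cap W_k\cap E$, and $\delta>0$. If $B_E[y,\delta]\subset H_k$, then $w_{k+1}(y)\le-\delta\|s^k\|$.*

*Proof* Put $\sigma:=\|s^k\|>0$ and consider

$$\hat y:=\frac{\delta x^k+\sigma y}{\delta+\sigma}=\frac{\delta x^{k+1}+\sigma\,(y-\delta s^k/\sigma)}{\delta+\sigma}.$$

The first expression shows that $\hat y\in C\cap W_k$, and the second that $\hat y\in H_k$. By Lemma 4.1, $\hat y\in W_{k+1}$, that is,

$$\delta\, w_{k+1}(x^k)+\sigma\, w_{k+1}(y)\le0.$$

Since $x^{k+1}\in W_k$, we have $w_{k+1}(x^k)=\sigma^2+\langle x^k,s^k\rangle\ge\sigma^2$. The result follows. □

We now prove the compactness result that replaces the bound on the subgradients.

**Proposition 4.1** *Assume that*

(a) *there exist $z\in S^*$ and $\eta>0$ such that $B_E[z,\eta]\subset H_k$ for all large $k$;*

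(b) *$\operatorname{dist}(p,H_{k_j}\cap E)\to0$ whenever $k_j\to\infty$ and $x^{k_j}\rightharpoonup p$.*

*Then $\{x^k\}$ has a strong cluster point.*

*Proof* Suppose that it has none. Then $\sum_k\|s^k\|=\infty$. Let $\Omega$ be the set of weak cluster points. Every $p\in\Omega$ satisfies $\|p\|<r$, since weak convergence together with convergence of the norms implies strong convergence. Also, $\langle p,z\rangle\ge r^2$, because $z\in W_k$ for all $k$. Define

$$\Lambda(p):=\frac{\langle p,z\rangle-r^2}{\sqrt{r^2-\|p\|^2}},\qquad p\in\Omega.$$

The sequence lies in a ball of a separable closed subspace, where the weak topology is compact and metrizable. Thus $\Omega$ is nonempty and weakly compact. The numerator of $\Lambda$ is nonnegative and weakly continuous, and the denominator is positive and weakly upper semicontinuous. Hence $\Lambda$ is weakly lower semicontinuous and attains its minimum at some $p\in\Omega$. We will find $q\in\Omega$ with $\Lambda(q)<\Lambda(p)$.

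*Step 1: Choice of $q$.* Define the positive constants

$$r':=\frac{r+\|p\|}{2},\qquad c:=\frac{r(r-r')}{2},\qquad R:=r(\|z\|+r),\qquad \delta:=\frac{c\,\eta}{2R},\qquad T:=\min\Bigl\{r'-\|p\|,\frac\delta2\Bigr\}.$$

Let $x^{k_j}\rightharpoonup p$. For large $j$, let $l_j$ be the largest index $l<k_j$ such that $\sum_{k=l}^{k_j-1}\|s^k\|\ge T$. Since the series diverges and its terms tend to zero,

$$l_j\to\infty\qquad\text{and}\qquad\sum_{k=l_j}^{k_j-1}\|s^k\|\to T. \tag{5}$$

Passing to a subsequence, we may assume that $x^{l_j}\rightharpoonup q\in\Omega$. By (5), $\|q-p\|\le T$, so $\|q\|\le r'$.

We claim that, for all large $j$,

$$\operatorname{dist}(q,H_k\cap E)\le\delta\qquad\text{whenever }l_j\le k<k_j. \tag{6}$$

Otherwise, along a subsequence, there are indices $i_j\in[l_j,k_j)$ that violate (6) and satisfy $x^{i_j}\rightharpoonup p'$ for some $p'$. By (5), $\|p'-q\|\le T\le\delta/2$. By (b), $\operatorname{dist}(p',H_{i_j}\cap E)\to0$. These two facts contradict the choice of $i_j$.

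*Step 2: The boundary of $W_k$ moves along the segment from $z$ to $q$.* For large $k$,

$$w_k(z)\le0,\qquad w_k(q)\ge r_k(r_k-r')\ge c,\qquad w_k(q)-w_k(z)=\langle x^k,z-q\rangle\le R.$$

Therefore $w_k$ vanishes at $z^k:=z+\lambda_k(q-z)\in C\cap E$, where

$$\lambda_k:=\frac{-w_k(z)}{w_k(q)-w_k(z)}\in\Bigl[0,1-\frac cR\Bigr].$$

Let $j$ be large and $l_j\le k<k_j$. By (6), there is $\tilde q\in H_k\cap E$ with $\|\tilde q-q\|\le\delta$. By (a) and convexity, $H_k$ contains the ball of $E$ with center $z+\lambda_k(\tilde q-z)$ and radius $(1-\lambda_k)\eta\ge2\delta$. Hence $B_E[z^k,\delta]\subset H_k$, and Lemma 4.3 gives

$$\delta\|s^k\|\le-w_{k+1}(z^k)=(\lambda_{k+1}-\lambda_k)\bigl(w_{k+1}(q)-w_{k+1}(z)\bigr).$$

It follows that $\lambda_{k+1}-\lambda_k\ge\delta\|s^k\|/R$. Summing over $k$, we obtain

$$\lambda_{k_j}-\lambda_{l_j}\ge\frac{\delta T}{R}>0. \tag{7}$$

*Step 3: Comparison of $\Lambda(p)$ and $\Lambda(q)$.* We have

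$$\frac{\lambda_k}{1-\lambda_k}=\frac{\langle x^k,z\rangle-r_k^2}{r_k^2-\langle x^k,q\rangle}.$$

The function $\lambda\mapsto\lambda/(1-\lambda)$ has derivative at least one on $[0,1)$. Thus (7) yields, in the limit,

$$\frac{\langle p,z\rangle-r^2}{r^2-\langle p,q\rangle}>\frac{\langle q,z\rangle-r^2}{r^2-\|q\|^2}. \tag{8}$$

On the other hand,

$$r^2-\langle p,q\rangle\ge\frac{(r^2-\|p\|^2)+(r^2-\|q\|^2)}{2}\ge\sqrt{r^2-\|p\|^2}\,\sqrt{r^2-\|q\|^2}.$$

Inserting this bound in (8), we get $\Lambda(p)>\Lambda(q)$, which contradicts the choice of $p$. □

**Lemma 4.4** *If $F\preceq\bar\varepsilon e$ on $B_E[z,\eta]$ for some $z\in S^*$ and $\eta>0$, then conditions* (a) *and* (b) *of Proposition 4.1 hold.*

*Proof* Condition (a) follows from $F_k\preceq F$ and $\bar\varepsilon\le\varepsilon_k$.

Let $x^{k_j}\rightharpoonup p$, fix $\tau\in(0,1)$, and put $p_\tau:=(1-\tau)p+\tau z$. For $k=k_j$ with $j$ large, Lemma 2.1 gives

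$$\begin{aligned}F_k\bigl(p_\tau+(1-\tau)s^k\bigr)&\preceq F(p_\tau)+(1-\tau)U^ks^k\\&\preceq(1-\tau)\bigl(F(x^k)+U^ks^k\bigr)+\tau\bar\varepsilon e\preceq\varepsilon_ke,\end{aligned}$$

where the last inequality uses $x^{k+1}\in H_k$. Thus $p_\tau+(1-\tau)s^k\in H_k\cap E$, and

$$\limsup_{j\to\infty}\operatorname{dist}(p,H_{k_j}\cap E)\le\tau\|z-p\|.$$

Letting $\tau\to0$, we obtain (b). □

**Theorem 4.1** *Let $F:\mathcal H\to\mathbb{R}^m$ be continuous and convex, and let $S^*\ne\emptyset$. Assume that at least one of the following holds:*

(i) *condition* (I) *is satisfied;*

(ii) *$\theta>0$;*

(iii) *$\dim K\le1$.*

*Then, for every $x^0\in C$ and every choice of subgradients, Algorithm A($\theta$) either stops at $P_{S^*}(x^0)$ or converges strongly to this point.*

*Proof* By Lemma 4.1, we may assume that the sequence is infinite. By Lemma 4.2, it suffices either to find a weak cluster point in $S^*$ or to verify the conditions of Proposition 4.1.

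In case (i), Lemma 4.4 applies.

Consider case (ii). If $\bar\varepsilon>0$, then $\bar\varepsilon e-F(x^*)\in\operatorname{ri}K$. Since $F$ is continuous and $F(E)\subset\operatorname{span}K$, Lemma 4.4 applies with $z=x^*$. If $\bar\varepsilon=0$, then $\inf_k\varphi(x^k)=0$. Each $\varphi(x^k)$ is positive by Lemma 4.1, so $\varphi(x^k)\to0$ along a subsequence. Any weak cluster point of that subsequence belongs to $S^*$.

In case (iii), we may assume that $\theta=0$. If $K=\{0\}$, then (I) holds. Otherwise, $K$ is generated by a unit vector $v$. Put $f:=\langle v,F\rangle$, $g^k:=(U^k)^*v$, and $\ell_k(x):=f(x^k)+\langle g^k,x-x^k\rangle$. Then

$$\ell_k\le f,\qquad H_k=\{x\in M:\ell_k(x)\le0\},\qquad f(x^k)\le\|g^k\|\,\|s^k\|.$$

If $\{g^k\}$ has a bounded subsequence, the last inequality produces a weak cluster point in $S^*$.

Suppose, then, that $\|g^k\|\to\infty$. Given $y\in E$, choose $\eta>0$ and $\beta$ such that $f\le\beta$ on $B[y,2\eta]$. For $x\in B[y,\eta]$ and large $k$,

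$$\ell_k(x)+\eta\|g^k\|=\ell_k\Bigl(x+\eta\frac{g^k}{\|g^k\|}\Bigr)\le\beta.$$

Hence $B_E[y,\eta]\subset H_k$ for all large $k$. Taking $y=x^*$ gives (a), and taking for $y$ a weak cluster point gives (b). □

In particular, the original algorithm can fail only for exceptional right-hand sides.

**Corollary 4.1** *Let $F$ be continuous and convex, and let $b$ belong to the relative interior of the convex set $F(C)+K$. Then Algorithm A, applied to $F-b$, stops at or converges strongly to the point of $\{x\in C:F(x)\preceq b\}$ nearest to $x^0$.*

*Proof* The vector $e$ is parallel to the affine hull of $F(C)+K$. Hence $b-te\in F(C)+K$ for some $t>0$, and so $b-F(z)\in\operatorname{ri}K$ for some $z\in C$. Thus $F-b$ satisfies Slater's condition. □

## 5 Failure for Cones of Dimension at Least Two

In this section, $\mathcal H$ is infinite-dimensional, $C=\mathcal H$, and $\theta=0$. We first prescribe the iterates and then construct two scalar convex functions. The linearizations of the first one drive the algorithm along the prescribed sequence. The second one is violated at every iterate, but it is so steep there that its linearization is already satisfied at the next iterate.

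Fix a unit vector $u$ and an infinite-dimensional closed subspace $Z\perp u$. There is a curve $\gamma:\mathbb{R}\to Z$ such that

$$\langle\gamma(s),\gamma(t)\rangle=\exp\bigl(-(s-t)^2\bigr),\qquad\gamma(t)\rightharpoonup0\quad\text{as }t\to\infty.$$

Indeed, embed $L^2(\mathbb{R})$ isometrically in $Z$ and take $\gamma(t):=(4/\pi)^{1/4}\exp(-2(\cdot-t)^2)$.

For an integer $N\ge10$, put $h_j:=1/(N+j)$, $t_1:=0$, and $a_1:=b_1:=1$. For $j\ge1$, define

$$t_{j+1}:=t_j+h_j,\qquad b_{j+1}:=b_j\exp\bigl(-\tfrac32h_j^2\bigr),\qquad c_j:=b_{j+1}\bigl(b_j\exp(-h_j^2)-b_{j+1}\bigr)>0,$$

and let $a_{j+1}>a_j$ solve $a_{j+1}(a_{j+1}-a_j)=c_j$. Finally, set $x^0:=0$ and

$$y^j:=a_ju+b_j\gamma(t_j),\qquad d^j:=y^j-y^{j+1},\qquad x^j:=\frac{y^j}{\|y^j\|^2}\qquad(j\ge1).$$

**Lemma 5.1** *If $N$ is large enough, the following hold for all $i,j\ge1$.*

(a) *$0<\langle y^i,x^j\rangle\le2$ and $\frac14<\langle u,x^j\rangle<\frac34$. Moreover, $x^j\rightharpoonup\bar au$ for some $\bar a\le\frac34$.*

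(b) *$\frac34h_j^2\le\langle d^j,x^j\rangle\le1$, $\ \langle d^j,x^{j+1}\rangle=0$, and $\langle d^j,u\rangle\le-\frac15h_j^4$.*

(c) *$\langle d^j,x^i\rangle\le2(j-i+1)h_i^2$ if $i<j$, and $\langle d^j,x^i\rangle\le-\frac15h_j^4$ if $i\ge j+2$.*

(d) *$\mu_j:=\max\bigl\{\frac14,\ \sup_{i\ne j}\langle\gamma(t_j),x^i\rangle\bigr\}<\langle\gamma(t_j),x^j\rangle$.*

*Proof* Here $o(1)$ denotes quantities that tend to zero as $N\to\infty$, uniformly in the indices. Since $\sum_jh_j^2\le1/N$, we get successively

$$b_j=1+o(1),\qquad c_j=\bigl(\tfrac12+o(1)\bigr)h_j^2,\qquad a_j=1+o(1),\qquad\|y^j\|^2=2+o(1),$$

and

$$\|d^j\|^2=(a_{j+1}-a_j)^2+(b_j-b_{j+1})^2+2b_jb_{j+1}\bigl(1-\exp(-h_j^2)\bigr)=(2+o(1))h_j^2.$$

The sequences $\{a_j\}$ and $\{b_j\}$ are monotone and bounded, and $t_j\to\infty$. These facts give (a).

Let $i>j$ and $t:=t_i-t_{j+1}\ge0$. Using $(t+h_j)^2\ge t^2+h_j^2$, $a_i\ge a_{j+1}$, and $b_i\le b_{j+1}$, we obtain

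$$\begin{aligned}\langle d^j,y^i\rangle&=-a_i(a_{j+1}-a_j)+b_i\bigl(b_j\exp(-(t+h_j)^2)-b_{j+1}\exp(-t^2)\bigr)\\&\le-c_j\bigl(1-\exp(-t^2)\bigr).\end{aligned} \tag{9}$$

For $i=j+1$, equality holds, so $d^j\perp y^{j+1}$. Consequently,

$$\langle d^j,x^j\rangle=\frac{\|d^j\|^2}{\|y^j\|^2}=(1+o(1))h_j^2.$$

Together with $\langle d^j,u\rangle=-c_j/a_{j+1}$, this proves (b).

If $i\ge j+2$, then $t\ge h_{j+1}$, and (9) gives $\langle d^j,x^i\rangle\le-(\frac14+o(1))h_j^4$. If $i<j$, then

$$\langle d^j,y^i\rangle=\langle d^j,y^i-y^{j+1}\rangle\le\|d^j\|\sum_{l=i}^j\|d^l\|\le(2+o(1))(j-i+1)h_i^2.$$

This proves (c).

Finally, put $m_j:=\langle\gamma(t_j),x^j\rangle=b_j/\|y^j\|^2=\frac12+o(1)$. Since $\|y^j\|^2=\|y^{j+1}\|^2+\|d^j\|^2$,

$$\log\frac{m_{j+1}}{m_j}=-\frac32h_j^2+\log\Bigl(1+\frac{\|d^j\|^2}{\|y^{j+1}\|^2}\Bigr)=\Bigl(-\frac12+o(1)\Bigr)h_j^2.$$

For large $N$, the absolute value of this quantity is less than $h_j^2$. Summing, we get $|\log(m_i/m_j)|<(t_i-t_j)^2$ for $i\ne j$. Hence

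$$\langle\gamma(t_j),x^i\rangle=m_i\exp\bigl(-(t_i-t_j)^2\bigr)<m_j.$$

The left-hand side tends to zero as $i\to\infty$, so (d) follows. □

We fix such an $N$. The driving function will be a smoothed supremum of the linear functions

$$L_j:=8^{-j}\langle d^j,\cdot\rangle,\qquad j\ge1.$$

**Lemma 5.2** *There is a nonnegative $C^\infty$ convex function $g:\mathcal H\to\mathbb{R}$, depending only on the projection of its argument onto $\mathbb{R}u\oplus Z$, such that $g=L_i$ near $x^i$ for each $i\ge1$, and $g(tu)=0$ for all $t\ge1$.*

*Proof* Choose a $C^\infty$ convex function $\chi:\mathbb{R}\to\mathbb{R}$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$. Put

$$\kappa_j:=\tfrac15\,8^{-j}h_j^4,\qquad Q_j(a,b):=b+\kappa_j\,\chi\Bigl(\frac{a-b}{\kappa_j}\Bigr).$$

The function $Q_j$ is convex, and its partial derivatives are nonnegative with sum one. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\kappa_j$, and it equals $\max\{a,b\}$ when $|a-b|\ge\kappa_j$.

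For $J\ge1$, define $g^J_J:=0$ and $g^J_j:=Q_j(L_j,g^J_{j+1})$ for $1\le j<J$. These functions are smooth, convex, and nonnegative, and $|g_j^{J+1}-g_j^J|\le|L_J|+\kappa_J$. As $J\to\infty$, they therefore converge uniformly on bounded sets to continuous convex functions $g_j\ge0$, with $g_j=Q_j(L_j,g_{j+1})$. Let $g:=g_1$.

To prove smoothness, we show by induction on $n\ge1$ that there are constants $A_n$, independent of $j$ and $J$, such that

$$\sup_{x\in\mathcal H}\|D^ng_j^J(x)\|\le A_n8^{-j}h_j^{-4(n-1)}. \tag{10}$$

For $n=1$, this holds because $\nabla g_j^J(x)$ is a convex combination of $0$ and the vectors $8^{-l}d^l$, $l\ge j$. For $n\ge2$, the chain rule expresses $D^ng_j^J$ as $(1-\chi')D^ng_{j+1}^J$ plus a number of terms depending only on $n$. Each of these has norm at most

$$\kappa_j^{1-s}\,\sup|\chi^{(s)}|\,\prod_{l=1}^s\bigl\|D^{n_l}(L_j-g^J_{j+1})\bigr\|,$$

where $2\le s\le n$, $n_l\ge1$, and $n_1+\dots+n_s=n$. By the induction hypothesis and $h_j\le2h_{j+1}$, this is bounded by a constant times $8^{-j}h_j^{-4(n-1)}$. Since $0\le\chi'\le1$, summing the resulting recursion over the indices $j,\dots,J-1$ proves (10).

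Taylor's formula gives $\|DG(x)\|\le2\delta^{-1}\sup_{B[x,\delta]}\|G\|+\delta\sup\|D^2G\|$ for any smooth map $G$ and any $\delta>0$. Apply this successively to $G=D^n(g_1^J-g_1^{J'})$, $n=0,1,\dots$. By (10), all derivatives of $g_1^J$ converge uniformly on bounded sets. Hence $g$ is $C^\infty$.

Now fix $i\ge1$. By Lemma 5.1(b), (c),

$$L_i(x^i)\ge\tfrac34\,8^{-i}h_i^2,\qquad g_{i+1}(x^i)\le\tfrac12\,8^{-i}h_i^2+\sum_{j>i}\kappa_j.$$

Since $\sum_{j\ge i}\kappa_j<\frac14 8^{-i}h_i^2$, we get $L_i(x^i)-g_{i+1}(x^i)>\kappa_i$. Thus $g_i=L_i$ near $x^i$.

We also have $L_i(x^i)-L_j(x^i)>\kappa_j$ for every $j<i$. For $j=i-1$, this follows from $L_{i-1}(x^i)=0$ and $\kappa_{i-1}<\frac34 8^{-i}h_i^2$. For $j\le i-2$, it follows from $L_j(x^i)\le-\kappa_j$. Descending from $j=i-1$ to $j=1$, we conclude that $g=L_i$ near $x^i$.

If $t\ge1$, then $L_j(tu)\le-\kappa_j$ for all $j$. Hence all the functions $g_j^J$ vanish at $tu$, and so does $g$. □

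**Lemma 5.3** *There are nonnegative $C^\infty$ convex functions $\pi_j$, $j\ge0$, depending only on the projection onto $\mathbb{R}u\oplus Z$, with the following properties.*

(a) *Each point has a neighborhood on which all but finitely many $\pi_j$ vanish.*

(b) *$\pi_j$ and $\nabla\pi_j$ vanish at $x^i$ for all $i\ge0$ with $i\ne j$.*

(c) *$\pi_j(x^j)\ge j+1$ and $\pi_j(x^j)+\langle\nabla\pi_j(x^j),x^{j+1}-x^j\rangle\le-1$.*

(d) *$\pi_j(tu)=0$ if $j\ge1$ or $t\ge\frac14$.*

*Proof* Choose a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi''>0$ on $(0,\infty)$. Then $\psi(t)>0$ and $\psi(t)-t\psi'(t)<0$ for $t>0$. Define

$$\xi_0(x):=\tfrac14-\langle u,x\rangle,\qquad\xi_j(x):=\langle\gamma(t_j),x\rangle-\mu_j\quad(j\ge1),$$

and $\pi_j:=\nu_j\,\psi\circ\xi_j$ with $\nu_j>0$.

Properties (a) and (d) follow from $\gamma(t_j)\rightharpoonup0$, $\gamma(t_j)\perp u$, and $\mu_j\ge\frac14$. By Lemma 5.1, $\xi_j(x^i)\le0$ for $i\ne j$, which gives (b), and $\delta_j:=\xi_j(x^j)>0$. The first quantity in (c) equals $\nu_j\psi(\delta_j)$, and the second is at most $\nu_j(\psi(\delta_j)-\delta_j\psi'(\delta_j))$. Thus (c) holds for large $\nu_j$. □

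**Theorem 5.1** *Let $\mathcal H$ be infinite-dimensional, $C=\mathcal H$, and $\dim K\ge2$.*

(i) *There are a $C^\infty$ convex function $F:\mathcal H\to\mathbb{R}^m$ with $S^*\ne\emptyset$ and a starting point for which the sequence of Algorithm A is uniquely determined, satisfies $\varphi(x^k)\to\infty$, and converges weakly to a point outside $S^*$.*

(ii) *Let $S$ be a nonempty, closed, and convex subset of a closed affine subspace of infinite codimension, and let $x^0\notin S$. Then the same behavior occurs, starting from $x^0$, for a continuous convex function $F$ such that $S^*=S$ and $\operatorname{dist}(x,S)\le\alpha\,\varphi(x)$ for some $\alpha>0$ and all $x\in\mathcal H$.*

*Proof* Take a plane spanned by two linearly independent elements of $K$. Its intersection with $K$ is a closed pointed cone of dimension two, and so it is generated by two independent vectors $v_1,v_2$. Thus $\beta_1v_1+\beta_2v_2\preceq0$ if and only if $\beta_1,\beta_2\le0$. By pointedness and compactness, there is also $\omega>0$ such that

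$$\operatorname{dist}(\beta_1v_1+\beta_2v_2,-K)\ge\omega(\beta_1+\beta_2)\qquad\text{for all }\beta_1,\beta_2\ge0. \tag{11}$$

(i) Define

$$f_1:=g+\pi_0,\qquad f_2:=1-\langle y^1,\cdot\rangle+\sum_{j\ge1}\pi_j,\qquad F:=f_1v_1+f_2v_2.$$

The function $F$ is convex and $C^\infty$. Since $f_1(2u)=0$ and $f_2(2u)=-1$, we have $2u\in S^*$. Since $K^*$ contains a basis, $\partial F(x)=\{DF(x)\}$ for all $x$. Hence $H_k$ is the set where the linearizations of both $f_1$ and $f_2$ are nonpositive. We show by induction that the algorithm, started at zero, generates the prescribed sequence.

At $x^0=0$, the linearization of $f_2$ is $1-\langle y^1,\cdot\rangle$, and $x^1$ is the point of least norm where it is nonpositive. By the convexity of $g$ and Lemma 5.3(c), the value at $x^1$ of the linearization of $f_1$ is at most $g(x^1)-1=L_1(x^1)-1\le0$. Thus the first iterate is $x^1$.

Suppose that the current iterate is $x^k$, with $k\ge1$. Then $W_k=\{x:\langle y^k,x\rangle\ge1\}$, and the linearization of $f_1$ is $L_k$. Every $x\in W_k\cap H_k$ therefore satisfies

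$$\langle y^{k+1},x\rangle=\langle y^k,x\rangle-\langle d^k,x\rangle\ge1,$$

so that $\|x\|\ge1/\|y^{k+1}\|=\|x^{k+1}\|$.

It remains to check that $x^{k+1}\in W_k\cap H_k$. By Lemma 5.1(b), $L_k(x^{k+1})=0$ and $\langle y^k,x^{k+1}\rangle=1$. By Lemma 5.3(b), (c), the value at $x^{k+1}$ of the linearization of $f_2$ is at most $-\langle y^1,x^{k+1}\rangle<0$. Hence the next iterate is $x^{k+1}$. It differs from $x^k$, because $L_k(x^k)>0$.

We have $f_1\ge0$ and $f_2(x^k)\ge k$ for $k\ge1$, so $\varphi(x^k)\to\infty$ by (11). Finally, $x^k\rightharpoonup\bar au$ and $f_2(\bar au)=1-\bar a>0$.

(ii) The algorithm commutes with translations and dilations. We may therefore assume that $x^0=0$ and $P_S(0)=2u$, with $\|u\|=1$. Carry out the construction with $Z:=S^\perp$, which is infinite-dimensional. For $x\in S$, (1) gives $t:=\langle u,x\rangle\ge2$. Hence $f_1(x)=f_1(tu)=0$ and $f_2(x)=1-t<0$.

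Replace $f_2$ by

$$\tilde f_2:=\max\bigl\{f_2,\ \tfrac14\operatorname{dist}(\cdot,S)\bigr\}.$$

The solution set becomes exactly $S$, and (11) gives the error bound with $\alpha=4/\omega$. For all $k\ge0$, we have $f_2(x^k)\ge1$ and $\operatorname{dist}(x^k,S)\le\|x^k\|+2\le3$. Thus $\tilde f_2=f_2$ near every iterate, and the generated sequence is unchanged. Its weak limit violates $\tilde f_2\le0$. □

Theorems 4.1 and 5.1 together identify the cones for which the boundedness hypothesis of [1] can simply be deleted.

**Corollary 5.1** *Let $\mathcal H$ be infinite-dimensional. Algorithm A stops at or converges strongly to $P_{S^*}(x^0)$, for every solvable problem* (2) *with $F$ continuous and convex and every $x^0\in C$, if and only if $\dim K\le1$.*

*Remark 5.1* Theorem 4.1(i) does not extend to countably many inequalities. Consider

$$\phi_l:=1-\langle y^{l+1},\cdot\rangle+\sum_{j\ge0,\ j\ne l}\pi_j,\qquad l\ge0.$$

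These functions define a continuous map from $\mathcal H$ to $\ell^\infty$ that is convex for the coordinatewise order. Slater's condition holds, since $\phi_l(2u)\le-1$ for all $l$. At $x^k$, the linearization of $\phi_k$ is $1-\langle y^{k+1},\cdot\rangle$. By Lemma 5.3, the linearizations of all other components are negative at $x^{k+1}$. Since $x^{k+1}\in W_k$, Algorithm A again generates $\{x^k\}$, whose weak limit violates $\phi_0\le0$.

## 6 Final Remarks

For solvable inequalities with a continuous convex function $F:\mathcal H\to\mathbb{R}^m$, Algorithm A needs no bound on the subgradients in the scalar case, or under the interiority condition (I). For cones of dimension at least two in infinite-dimensional spaces, condition (I) cannot be replaced by smoothness, nor by uniqueness of the solution together with a global error bound.

Condition (I) may be hard to verify in advance. Algorithm A($\theta$) with $0<\theta<1$ does not require it. This variant retains the vector linearization, solves subproblems of the same form as Algorithm A, and converges to the exact nearest solution. Its only additional operation is the evaluation of the distance from $F(x^k)$ to $-K$ in $\mathbb{R}^m$.

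Our arguments rest on compactness and give no rate of convergence. They also leave open a question about solution sets. Let $C=\mathcal H$ and $\dim K\ge2$. Algorithm A succeeds for every continuous convex description of a set with nonempty interior, and it fails for some description of any nonempty, closed, and convex set whose closed affine hull has infinite codimension. We have not classified the sets between these two classes.
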